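# A Short Proof of Existence and Uniqueness in the Time-varying Bradley-Terry Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Bong, Li and Shrotriya on the penalized time-varying Bradley-Terry model. If the comparisons pooled over time satisfy Ford's condition, then the estimator exists for every continuous coercive penalty, and it is unique for the $\ell_2^2$ penalty. We derive both conclusions from the boundedness of a single level set. The proof uses Ford's condition once, and it needs no Hessian, no graph Laplacian and no comparison with the static likelihood. It also gives uniqueness for every strictly convex coercive penalty. A further short argument shows that the condition is necessary.

## 1 Introduction and Prior Work

### 1.1 Pairwise Comparisons and the Static Bradley-Terry Model

Rankings are often built from contests between two objects at a time. The model of Zermelo [12] and Bradley and Terry [5] gives each of $N$ objects a score $\beta_i$ and sets

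$$\mathsf{logit}\,\mathbb P(i\text{ beats }j)=\beta_i-\beta_j .$$

By the work of Zermelo [12] and Ford [6], the maximum likelihood estimate exists and is unique up to a common shift exactly when a chain of wins leads from every object to every other.

The standard modern proofs analyze the comparison graph twice: once to obtain compactness, and again to obtain strict convexity. Hunter [7] does the second step with Hölder's inequality. Yang and Ma [11, Lemma B.1] do it by finding the null space of the Hessian.

### 1.2 The Time-varying (dynamic) Setting

Bong, Li and Shrotriya [3] let the scores change over time and penalize their increments. Their main theorem [3, Theorem 3.1] says that Ford's condition is needed only for the pooled data. Theirs is the only earlier proof of this theorem that we know, and it consists of two separate arguments.

- For uniqueness, they compute the Hessians of the likelihood and the penalty, recognize the sum as the Laplacian of a connected graph, and determine its kernel.
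- For existence, they average the scores over time, and bound the dynamic negative log-likelihood below by the pooled static one at this average, minus an error term. They then follow chains of wins.

Related dynamic estimators have been treated with similar linear algebra. A Hessian computation gives uniqueness for the kernel-smoothed estimator of [4]. The null space of a regularized Laplacian gives it for the least squares estimator of [2, Lemma 1].

We simplify both halves of the proof in [3]. For existence, we bound each term of the objective separately, which removes the time average and the comparison of likelihoods. For uniqueness, we observe that two solutions would force a whole line of solutions, and the existence argument already excludes this. Uniqueness therefore needs no analysis of the comparison graph. This saves a step over the static proofs above, even when there is only one time point.

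The ingredients are classical, and our contribution is to show that they suffice here. Chains of wins go back to [6, 12]. The closest precedent for our existence step is the static bound of Noothigattu, Peters and Procaccia [9, proof of Lemma 2.1]. The behavior along lines that we use is an instance of Rockafellar's *faithful convexity* [10]; see also [8]. The converse uses the familiar separating direction [1, 6]. None of these results is assumed in the proof.

Section 2 recalls the model, Section 3 states the theorem, and Section 4 examines its hypotheses. The complete proof is in the Appendix.

## 2 The Time-varying Bradley-Terry Model

Let $x_{ij}^{(t)}\ge 0$ be the number of wins of object $i$ over object $j\neq i$ at time $t\in[T]$. The parameter is $\boldsymbol\beta=(\boldsymbol\beta^{(1)},\dots,\boldsymbol\beta^{(T)})\in\mathbb R^{N\times T}$. Put

$$\varphi(u)=\log(1+e^u).$$

This function is positive, increasing and strictly convex, and $\varphi(u)\ge u$. A win of $i$ over $j$ at time $t$ has negative log-likelihood $\varphi(\beta_j^{(t)}-\beta_i^{(t)})$. For a penalty $h:\mathbb R^N\to\mathbb R$ with weight $\lambda$, the objective of [3] is therefore

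$$f(\boldsymbol\beta)=\sum_{t=1}^T\sum_{i\ne j}x_{ij}^{(t)}\,\varphi\big(\beta_j^{(t)}-\beta_i^{(t)}\big)+\sum_{t=1}^{T-1}\lambda\, h\big(\boldsymbol\beta^{(t+1)}-\boldsymbol\beta^{(t)}\big), \tag{1}$$

and the estimator solves

$$\min_{\boldsymbol\beta\in V}f(\boldsymbol\beta),\qquad V=\Big\{\boldsymbol\beta\in\mathbb R^{N\times T}:\ \sum_{i=1}^N\beta_i^{(1)}=0\Big\}. \tag{2}$$

Adding one constant to all $NT$ coordinates leaves $f$ unchanged, and each class of such shifts meets $V$ exactly once. Solutions of (2) thus correspond one-to-one to shift classes of unconstrained minimizers, which are the "solution classes" of [3].

## 3 Existence and uniqueness of solution

Write $x_{ij}=\sum_t x_{ij}^{(t)}$ for the pooled counts. Ford's condition on them has two forms.

**Condition (1).** For every nonempty proper subset $A\subset[N]$, there are $i\notin A$ and $j\in A$ with $x_{ij}>0$.

**Condition (2).** For all $i,j\in[N]$, there is a chain $i=i_0,i_1,\dots,i_n=j$ with $x_{i_{k-1}i_k}>0$ for $1\le k\le n$. We allow $n=0$.

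These are equivalent. A chain from outside $A$ into $A$ contains a step of the kind required by Condition (1). Conversely, if some objects cannot be reached from $i$, the set of all such objects violates Condition (1).

**Theorem 3.1.** *Let $\lambda>0$, and let $h$ be continuous with $h(z)\to\infty$ as $\|z\|\to\infty$.*

1. *If the pooled counts satisfy Ford's condition, then problem (2) has a solution.*
2. *If in addition $h=\|\cdot\|_2^2$, or more generally $h$ is strictly convex, then the solution is unique.*
3. *If the pooled counts violate Ford's condition, then problem (2) has either no solution or infinitely many.*

Part 1 and the $\ell_2^2$ case of part 2 are Theorem 3.1 of [3]. Part 3 is the necessity announced in the abstract of [3]. Part 1 does not require $h$ to be convex, and no condition is placed on the data at any single time point.

The assumption $\lambda>0$ is implicit in [3], whose inequality (20) divides by $\lambda$. When $\lambda=0$, the objective splits into $T$ static problems. Each is covered by the case $T=1$ of the theorem, where there is no penalty term. If Ford's condition holds at every time point, a solution then exists and is unique up to a shift at each time point.

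## 4 Examples

One data set shows that we can drop neither the positivity of $\lambda$ nor the extra assumption in part 2. Take $N=2$ and $T=3$, with $x_{12}^{(1)}=x_{21}^{(3)}=1$ and all other counts zero. The pooled counts satisfy Ford's condition. Let

$$\boldsymbol b_s=\big((s,-s),\,(0,0),\,(-s,s)\big).$$

**No penalty.** If $\lambda=0$, then $f>0$ everywhere, while $f(\boldsymbol b_s)=2\varphi(-2s)\to0$ as $s\to\infty$. There is no solution.

**The $\ell_1$ and $\ell_2$ penalties.** Let $h$ be any norm, and take $\lambda>0$ so small that

$$f(\boldsymbol b_1)=2\varphi(-2)+2\lambda h\big((-1,1)\big)<2\varphi(0).$$

If $\boldsymbol\beta^{(1)}=\boldsymbol\beta^{(3)}$, then $f(\boldsymbol\beta)\ge\varphi(u)+\varphi(-u)\ge2\varphi(0)$, where $u=\beta_2^{(1)}-\beta_1^{(1)}$. So a solution, which exists by part 1, has $\boldsymbol\beta^{(1)}\ne\boldsymbol\beta^{(3)}$. The vector $\boldsymbol\beta^{(2)}$ occurs only in the penalty. By the triangle inequality, every point of the segment from $\boldsymbol\beta^{(1)}$ to $\boldsymbol\beta^{(3)}$ is an optimal value for it. The solution is not unique.

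## 5 Conclusion

Existence and uniqueness in the time-varying Bradley-Terry model follow from one bound. On a level set, the penalty limits how far a score can move over time, and each observed win limits how far the loser's score can exceed the winner's. Ford's condition then makes the level set compact. A compact level set contains a minimizer and contains no line, which gives both parts of the theorem of [3].

## 6 Appendix

### 6.1 Proof of Theorem 3.1

Since $h$ is continuous and tends to infinity, it is bounded below. After adding a constant we may assume $h\ge0$, so that every term of (1) is nonnegative. The level set

$$S=\{\boldsymbol\beta\in V:\ f(\boldsymbol\beta)\le f(\mathbf 0)\}$$

is closed, contains $\mathbf 0$, and contains every solution.

#### 6.1.1 Uniqueness of the solution when $S$ is bounded

Let $h$ be strictly convex, and suppose that $\boldsymbol\beta\neq\boldsymbol\gamma$ are solutions. The line through them lies in $V$. Each nonzero term of (1) is a strictly convex function composed with a linear map $L$. On this line, the term is therefore constant if $L\boldsymbol\beta=L\boldsymbol\gamma$, and strictly convex otherwise.

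If some term were strictly convex on the line, then $f$ would be below its minimum at $(\boldsymbol\beta+\boldsymbol\gamma)/2$. So every term is constant on the line, and the whole line lies in $S$. This is impossible if $S$ is bounded.

#### 6.1.2 Boundedness of $S$ and existence of solution

Assume Condition (2). On $S$, each term of (1) is at most $f(\mathbf 0)$.

For the penalty terms, this says $h(\boldsymbol\beta^{(t+1)}-\boldsymbol\beta^{(t)})\le f(\mathbf 0)/\lambda$. Since $h$ tends to infinity, the increments are bounded on $S$. Summing them shows that

$$\boldsymbol\beta^{(t)}-\boldsymbol\beta^{(1)}\ \text{ is bounded on } S \text{ for every } t. \tag{3}$$

For the likelihood terms, $u\le\varphi(u)$ gives $\beta_j^{(t)}-\beta_i^{(t)}\le f(\mathbf 0)/x_{ij}^{(t)}$ whenever $x_{ij}^{(t)}>0$. Together with (3), this yields a constant $C\ge0$ such that, throughout $S$,

$$\beta_j^{(1)}-\beta_i^{(1)}\le C\quad\text{whenever }x_{ij}>0. \tag{4}$$

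Adding (4) along a shortest chain from $i$ to $j$ gives $\beta_j^{(1)}-\beta_i^{(1)}\le NC$ for all $i,j$. The coordinates of $\boldsymbol\beta^{(1)}$ sum to zero, so they all lie in $[-NC,NC]$. By (3), $S$ is bounded, and hence compact.

The continuous function $f$ attains its minimum on $S$, and this is also its minimum on $V$. This proves part 1. With Section 6.1.1, it also proves part 2. ∎

#### 6.1.3 Necessity of the condition

Let $A$ violate Condition (1), and define a nonzero $\boldsymbol d\in V$ by

$$d_i^{(t)}=\mathbf 1\{i\in A\}-|A|/N.$$

For $s\ge0$, replacing $\boldsymbol\beta$ by $\boldsymbol\beta+s\boldsymbol d$ changes no penalty term, because $\boldsymbol d$ is constant in time. It increases no likelihood term, because $x_{ij}^{(t)}>0$ implies $d_j^{(t)}\le d_i^{(t)}$ and $\varphi$ is increasing. So if $\boldsymbol\beta$ is a solution, then $\boldsymbol\beta+s\boldsymbol d$ is a solution for every $s\ge0$. This proves part 3. ∎
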